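# Gradient Tracking with the Best Constant Step-Size Has Worst-Case Rate $(\log N)^{1/4}/N$ on Convex Sums of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how fast linearized SONATA and the related schemes NEXT, DIGing and Aug-DGM minimize a *convex* sum of smooth, possibly *nonconvex*, local costs. The problem is unconstrained and the agents share a constant step-size $\alpha$. The error is the worst objective gap after $N$ iterations, over all dimensions and all instances with bounded initial distance and initial gradients. For doubly stochastic weights with a given contraction factor and small $\alpha$, this error is $\alpha^{-1}N^{-1+\Theta(\alpha^4)}$ up to constants, and we identify the exact coefficient of $\alpha^4$ as $\alpha\to0$. The $O(1/N)$ rate known for convex local costs therefore fails at every constant step-size, already for two agents with a fixed link and exact gradients. Tuning $\alpha$ to the horizon gives $\Theta((\log N)^{1/4}/N)$. For SONATA, upper bounds of the same form hold over uniformly strongly connected time-varying digraphs.

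## I. Introduction

A convex objective is often distributed among agents in pieces that are not convex. This happens, for instance, in the shift-and-invert subproblems of principal component analysis [7]. We consider

$$\min_{x\in\mathbb R^m}\ f(x)\triangleq\frac1I\sum_{i=1}^I f_i(x),\tag{1}$$

where agent $i$ has access only to the smooth function $f_i$, and only the average $f$ is assumed convex.

Sun, Scutari and Palomar [1] introduced SONATA, a gradient-tracking framework for nonconvex problems over time-varying digraphs, and related it to NEXT [2], DIGing [3] and Aug-DGM [4]. Their convergence theorem is asymptotic. They also recall that an $O(1/N)$ rate is available in this family when *each* $f_i$ is convex; see Qu and Li [5]. Since convergence of SONATA needs no local convexity, it is natural to ask whether this rate does.

Later work covers the neighboring cases. Scutari and Sun [6] proved a sublinear rate for a stationarity measure in the nonconvex setting. Linear rates with nonconvex local costs are known under strong convexity or a Polyak–Łojasiewicz condition on the total objective [8], [9]. Exact worst-case rates have been obtained in strongly convex settings [10]. The closest negative result is due to Hong et al. [11], who use two costs that cancel to make decentralized methods diverge. Their examples have local gradients that are not globally Lipschitz. We borrow the cancellation idea but keep Lipschitz gradients. To our knowledge, the rate for (1) in terms of the initial distance was open.

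We show that local convexity is needed, and we measure the cost of dropping it:

i) At a small fixed step-size, the convergence exponent falls short of one by an amount of order $\alpha^4$, with an explicit leading coefficient.

ii) The best constant step-size gives the rate $(\log N)^{1/4}/N$.

iii) At a small fixed step-size, NEXT needs a number of communication rounds per iteration of order $\log\log N$ to recover $O(1/N)$, and this many suffice.

These statements concern guarantees that are uniform over instances. The hard instance depends on $N$, has dimension $O(N)$, and starts the two agents at slightly different points. We do not exclude $O(1/N)$ bounds whose constant depends on the diameter of a sublevel set, as in centralized variable-metric analyses [13].

Section II states the results. Sections III and IV prove the lower and upper bounds, and Section V concludes.

## II. Worst-Case Rates

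A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Assumption A (Problem setup).**

- **(A1)** Each $f_i$ is $1$-smooth on $\mathbb R^m$.
- **(A2)** $f$ is convex and attains its minimum $f^\star$ at some $x^\star$.
- **(A3)** $\|x_i[0]-x^\star\|\le1$ and $\|\nabla f_i(x_i[0])\|\le1$ for all $i$.

For smoothness $L$ and bounds $R$ and $LR$ in A3, replace $\alpha$ by $\alpha L$ and multiply all errors by $LR^2$.

**On the network topology.** We use two models for the weight matrices $A[n]$.

**Assumption B (Digraphs, as in [1]).** Each $A[n]$ is column stochastic. Its diagonal entries and all its nonzero entries are at least $\kappa>0$. The union of the graphs over each window $[kB,(k+1)B)$ is strongly connected.

**Assumption C (Doubly stochastic weights).** Each $A[n]$ is doubly stochastic and $\|A[n]-\mathbf 1\mathbf 1^T/I\|\le\lambda$, with $\lambda\in(0,1)$.

Let $g_i[n]=\nabla f_i(x_i[n])$ and $y[0]=g[0]$, and let matrices act on the agent index. Linearized SONATA (SONATA-L, in adapt-then-combine form) reads

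$$\begin{aligned}x[n+1]&=W[n]\,(x[n]-\alpha y[n]),\\ y[n+1]&=W[n]\,y[n]+\Phi[n+1]^{-1}(g[n+1]-g[n]).\end{aligned}\tag{2}$$

Here $\phi[0]=\mathbf 1$, $\phi[n+1]=A[n]\phi[n]$, $\Phi[n]=\mathrm{Diag}(\phi[n])$, and $W[n]=\Phi[n+1]^{-1}A[n]\Phi[n]$. Under Assumption C we have $\phi[n]=\mathbf 1$, and we treat three schemes together:

$$\begin{aligned}x[n+1]&=A[n]x[n]-\alpha A[n]^{\ell_1}y[n],\\ y[n+1]&=A[n]y[n]+A[n]^{\ell_2}(g[n+1]-g[n]).\end{aligned}\tag{3}$$

| Scheme | $(\ell_1,\ell_2)$ | Network factor $\chi$ |
|---|---|---|
| DIGing | $(0,0)$ | $1/(1-\lambda)^2$ |
| Linearized NEXT, i.e., (2) | $(1,0)$ | $\lambda/(1-\lambda)^2$ |
| Aug-DGM | $(1,1)$ | $\lambda^2/(1-\lambda)^2$ |

The rates are governed by
$$\delta\triangleq\chi\alpha^2 .$$
Let $\bar z[n]=\frac1I\sum_i\phi_i[n]x_i[n]$. For a given scheme (3), let $\mathcal E_N(\alpha,\lambda)$ be the supremum of $f(\bar z[N])-f^\star$ over all $I$, all $m$, and all instances satisfying Assumptions A and C. The lower bounds use only the fixed matrix

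$$A_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.$$

### A. The mechanism at a glance

**Step 1: Disagreement acts as a relative error.** Column stochasticity gives $\sum_i\phi_i[n]y_i[n]=\sum_i g_i[n]$. Hence all the schemes satisfy

$$\bar z[n+1]=\bar z[n]-\alpha d_n,\qquad d_n\triangleq\frac1I\sum_i g_i[n]=\nabla f(\bar z[n])+e_n,\tag{4}$$

which defines $e_n$. While the average moves, the agents can stay about $\delta\|d_n\|$ away from it. Nonconvex costs that cancel in the sum can turn this separation into an error $e_n$ of the same size, pointing sideways.

**Step 2: A sideways error moves the iterates away from the solution.** It can push them outward while $f$ keeps decreasing, which slows all later progress.

Local convexity blocks Step 2. It gives
$$\langle d_n,\bar z[n]-x^\star\rangle\ge f(\bar z[n])-f^\star-\frac1{2I}\sum_i\|x_i[n]-\bar z[n]\|^2,$$
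in which the error is not multiplied by the distance to $x^\star$.

### B. Main results

**Theorem 1 (Uniform bounds).** *Fix $\bar\lambda\in(0,1)$ and one of the schemes (3). There are $c,C>0$ and $\bar\alpha\in(0,1]$, depending only on $\bar\lambda$, such that for all $\lambda\in(0,\bar\lambda]$, $\alpha\in(0,\bar\alpha]$ and $N\ge1/\alpha$,*

$$c\,\frac{N^{c\delta^2}}{\alpha N}\ \le\ \mathcal E_N(\alpha,\lambda)\ \le\ C\,\frac{N^{C\delta^2}}{\alpha N}.$$

**Theorem 2 (The exponent).** *Fix one of the schemes (3), $\lambda\in(0,1)$, and $\alpha\in(0,1]$ with $\delta<1$. Put*

$$\delta'=\frac{\delta}{1+4\chi\alpha},\qquad s_-=\frac{\delta+\delta'}{2-\delta+\delta'}.$$

*The following hold for all $N\ge1$, with positive constants independent of $N$.*

(1) [`lower bound`]: *For every $p>\sqrt{1-s_-^2}$, we have $\mathcal E_N\ge cN^{-p}$.*

(2) [`upper bound`]: *If $2\chi\alpha<1$ and $s_+\triangleq\frac{\delta}{(1-2\chi\alpha)(1-\alpha/2)}<1$, then $\mathcal E_N\le CN^{-p}$ for every $p<\sqrt{1-s_+^2}$.*

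(3) [`fixed undirected networks`]: *For NEXT restricted to fixed symmetric positive semidefinite weights, the conclusion of (2) holds with $s_+=\delta/(1-\alpha/2)$ whenever this number is below one.*

**Theorem 3 (Time-varying digraphs).** *Under Assumptions A and B, there are $C,\bar\alpha>0$, depending only on $I,B,\kappa$, such that (2) satisfies*
$$f(\bar z[N])-f^\star\le C\,\frac{N^{C\alpha^4}}{\alpha N}\qquad\text{for all }\alpha\in(0,\bar\alpha],\ N\ge1.$$

**Remark 1 (On the hard instances).** Their average $f$ is coercive and has bounded gradient, so they satisfy all the problem assumptions of [1]. The lower bound of Theorem 1 also holds for the running average of the iterates.

### C. Discussion

**On a fixed step-size.** Let $p^\star$ be the supremum of the $p$ for which $\mathcal E_N=O(N^{-p})$. For fixed $\lambda$ and $\alpha\to0$, both $s_-$ and $s_+$ equal $\delta(1+O(\alpha))$. Therefore

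$$1-p^\star=\tfrac12\chi^2\alpha^4\,(1+O(\alpha)).$$

The loss need not be small, since $s_-\to1$ as $\delta\to1$. For NEXT with fixed symmetric positive semidefinite weights, $\lambda=0.9$ and $\alpha=0.1$, the worst-case exponent lies between $0.32$ and $0.57$.

**On tuning the step-size.**

**Corollary 1.** *For each scheme (3) and fixed $\lambda$, as $N\to\infty$,*
$$\inf_{\alpha>0}\mathcal E_N(\alpha,\lambda)=\Theta\big((\log N)^{1/4}/N\big).$$
*SONATA-L attains the same upper bound under Assumptions A and B.*

*Proof.* For the upper bounds, take $\alpha=(\log N)^{-1/4}$ in Theorems 1 and 3. For the lower bound we distinguish three ranges.

If $\alpha\in[1/N,\bar\alpha]$, use Theorem 1 and $\inf_{t>0}e^{ct^4}/t>0$ with $t=\alpha(\log N)^{1/4}$.

If $\alpha\in(\bar\alpha,2)$, multiply the costs of any instance by $\bar\alpha/\alpha$. The iterates depend only on the products $\alpha f_i$, so $\mathcal E_N(\alpha,\lambda)\ge(\bar\alpha/2)\,\mathcal E_N(\bar\alpha,\lambda)$.

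Otherwise take $f_i(x)=x^2/2$ and $x_i[0]=1$. The error is $(1-\alpha)^{2N}/2\ge1/32$ for $N\ge2$. ∎

**On extra communication.** Mixing $J$ times per iteration replaces $\lambda$ by $\lambda^J$, and $A_\lambda^J=A_{\lambda^J}$. For NEXT, $\delta$ is then of order $\alpha^2\lambda^J$. By Theorem 1, $N\mathcal E_N$ stays bounded exactly when $\delta^2\log N$ does, which gives the following.

**Corollary 2.** *Fix $\lambda$ and $\alpha\in(0,\bar\alpha]$. With $J_N\ge1$ rounds per iteration, NEXT has worst-case error $O(1/N)$ after $N$ iterations if and only if*
$$J_N\ge\frac{\log\log N}{2\log(1/\lambda)}-O(1).$$

## III. Proof of the Lower Bounds

### A. Two agents can follow a prescribed inexact gradient path

We use Wells's extension theorem [14]. Suppose that finitely many points $P$ of a Euclidean space carry values $h_P$ and vectors $H_P$. An $M$-smooth function with these values and gradients exists if and only if every pair $P,Q$ satisfies

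$$4M\left|h_P-h_Q-\tfrac12\langle H_P+H_Q,P-Q\rangle\right|+\|H_P-H_Q\|^2\le M^2\|P-Q\|^2.\tag{5}$$

**Lemma 1.** *For every $\bar\lambda,\omega\in(0,1)$ there is $\varepsilon_0\in(0,1)$ with the following property. Let $\lambda\le\bar\lambda$, $\alpha\le1$, $\delta\le1$, and $0<\gamma\le\sqrt{1-\omega}$. Let $f^0$ be convex, $\varepsilon_0$-smooth, Lipschitz and coercive, with minimum $f^0(0)=0$. Given $x_0,\dots,x_{N+1}$ with $\|x_0\|^2\le2$, put $d_n=(x_n-x_{n+1})/\alpha$ and $e_n=d_n-\nabla f^0(x_n)$. Assume that $\|d_n\|\le\varepsilon_0$ and that, for all $n,k\le N$,*

- **(R1)** $\|e_n\|\le(1-\omega)\gamma\delta\|d_n\|$;
- **(R2)** $\big|\langle e_n,d_n\rangle-\gamma^2\delta\|d_n\|^2\big|\le\frac\alpha4(1-\gamma^2-\omega)\|d_n\|^2$;
- **(R3)** $\|d_j-d_n\|+\|e_j-e_n\|\le\varepsilon_0\|x_k-x_n\|$ *for every $j$ between $n$ and $k$, inclusive.*

*Then some two-agent instance with weights $A_\lambda$ satisfies Assumption A and has $f(\bar z[N])-f^\star=f^0(x_N)/4$.*

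*Proof.* The constants in $O(\varepsilon_0)$ depend only on $\bar\lambda$ and $\omega$.

**Step 1: The trajectory.** We double the dimension and place the agents at $(x_n,\pm\zeta_n)$. Set $d_n=d_0$ for $n<0$, and define

$$\eta_n=-\gamma\alpha\lambda^{\ell_2}\sum_{j\ge1}\lambda^{j-1}d_{n-j},\qquad \zeta_n=\gamma\delta\sum_{j\ge2}\pi_jd_{n-j},\qquad \psi_n=\eta_0+\gamma(x_n-x_0).$$

The weights $\pi_j=(1-\lambda)^2(j-1)\lambda^{j-2}$ sum to one. Direct substitution gives

$$\zeta_{n+1}=\lambda\zeta_n-\alpha\lambda^{\ell_1}\eta_n,\qquad \eta_{n+1}=\lambda\eta_n+\lambda^{\ell_2}(\psi_{n+1}-\psi_n).\tag{6}$$

By R3, $\|d_{n+1}-d_n\|\le\varepsilon_0\|d_n\|$, so $\|d_{n-j}-d_n\|\le((1-\varepsilon_0)^{-j}-1)\|d_n\|$. Since $\sum_j\pi_j(1-\varepsilon_0)^{-j}=(1-\lambda)^2/(1-\lambda-\varepsilon_0)^2$, we obtain

$$\|\zeta_n-\gamma\delta d_n\|\le O(\varepsilon_0)\,\gamma\delta\|d_n\|.\tag{7}$$

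**Step 2: The cancelling function.** At $P=(x_n,s\zeta_n)$, with $s=\pm1$ and $n\le N$, prescribe

$$h_P=s\langle\zeta_n,\psi_n\rangle,\qquad H_P=(se_n,\psi_n).$$

Let $Q=(x_k,s'\zeta_k)$, $v=x_n-x_k$, and $b_n=\gamma\zeta_n-e_n$. The expression inside the absolute value in (5) equals

$$T=\tfrac12\langle sb_n+s'b_k,\,v\rangle.$$

We claim that

$$4|\langle b_n,v\rangle|\le(1-\gamma^2-\omega/2)\|v\|^2.\tag{8}$$

By R1 and (7), $\|b_n\|\le3\delta\|d_n\|$. If $\|v\|\ge24\delta\|d_n\|/\omega$, then (8) follows from Cauchy–Schwarz and $1-\gamma^2\ge\omega$. Otherwise R3 gives $v=(k-n)\alpha(d_n+\tilde d)$ with $\|\tilde d\|\le O(\varepsilon_0)\|d_n\|$. Then R2, (7) and $\delta\le\alpha/(1-\bar\lambda)^2$ yield

$$\begin{aligned}4|\langle b_n,v\rangle|&\le|k-n|\,\alpha^2\|d_n\|^2\,(1-\gamma^2-\omega+O(\varepsilon_0)),\\ \|v\|^2&\ge|k-n|\,\alpha^2\|d_n\|^2\,(1-O(\varepsilon_0)).\end{aligned}$$

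This proves (8) for small $\varepsilon_0$. By symmetry, (8) also holds for $b_k$, so $4|T|\le(1-\gamma^2-\omega/2)\|v\|^2$.

Next we claim that

$$\|se_n-s'e_k\|\le(1-\omega/2)\|s\zeta_n-s'\zeta_k\|+\varepsilon_0\|v\|.\tag{9}$$

For $s=s'$ this follows from R3. For $s\ne s'$, use $\|d_n+d_k\|\ge\|d_n\|+\|d_k\|-\|d_n-d_k\|$ together with (7) and R3 to get

$$\|\zeta_n+\zeta_k\|\ge(1-O(\varepsilon_0))\,\gamma\delta(\|d_n\|+\|d_k\|)-\varepsilon_0\|v\|.$$

Now R1 gives (9).

Since $\psi_n-\psi_k=\gamma v$, the two claims imply

$$4|T|+\|H_P-H_Q\|^2\le(1-\omega/2+O(\varepsilon_0))\|P-Q\|^2.$$

For small $\varepsilon_0$, condition (5) therefore holds with $M=1-\varepsilon_0$. Let $h$ be the resulting function.

**Step 3: The instance.** Let $\Psi$ be the $1$-smooth Moreau envelope of the distance to the unit ball. Set

$$f(x,\zeta)=f^0(x)+\varepsilon_0\Psi(\zeta),\qquad f_1=f+h,\qquad f_2=f-h.$$

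Both costs are $1$-smooth, and their average $f$ is convex, Lipschitz and coercive. Since $\|\zeta_n\|\le1$,

$$\nabla f_1(x_n,\zeta_n)=(d_n,\psi_n),\qquad \nabla f_2(x_n,-\zeta_n)=(d_n,-\psi_n).$$

Start the agents at $(x_0,\pm\zeta_0)$. By $\psi_0=\eta_0$, (6) and induction, scheme (3) produces the iterates $(x_n,\pm\zeta_n)$ and the trackers $(d_n,\pm\eta_n)$. Hence $\bar z[n]=(x_n,0)$ for $n\le N$.

The initial points have norm at most $2$, and the initial gradients are $O(\varepsilon_0)$. Replacing each $f_i$ by $f_i(2\,\cdot)/4$ halves the iterates and enforces A3. ∎

### B. A descent path that moves away from the minimizer

Fix $0<\nu<a$ and put $\sigma^2=a^2+\nu$. Let $\xi(t)\in L^2(\mathbb R)$ be the unit vector proportional to $u\mapsto e^{-\sigma^2(u-t)^2}$. Then $\langle\xi(s),\xi(t)\rangle=e^{-\sigma^2(s-t)^2/2}$, so $\xi'\perp\xi$ and $\|\xi'\|=\sigma$. For $t\ge0$, define a position, a gradient and a step direction by

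$$X(t)=e^{at}\xi(t),\qquad \Gamma(t)=e^{-(1+a)t}(a\xi-\xi'),\qquad D(t)=-e^{-(1+a)t}(a\xi+\xi').$$

The vectors $\Gamma(t)$ and $D(t)$ have the same norm $e^{-(1+a)t}\sqrt{\nu+2a^2}$. The angle $\theta$ between them satisfies

$$\cos\theta=\frac{\nu}{\nu+2a^2}.\tag{10}$$

Below, $K$ denotes constants depending only on $a$ and $\nu$. When $\nu=a/2$ and $a\le1/2$, each is bounded by a fixed power of $1/a$.

**Lemma 2.** *Take finitely many times $t_n\ge0$, and a finite-dimensional space containing all $X(t_n)$ and $\Gamma(t_n)$. On this space there is a convex, $K$-smooth, Lipschitz, coercive function $F_0$ with minimum $F_0(0)=0$ such that*
$$F_0(X(t_n))=\nu e^{-t_n},\qquad\nabla F_0(X(t_n))=\Gamma(t_n).$$

*Proof.* We follow the convex interpolation approach of [15]. With $u=s-t$ and $\rho=e^{-\sigma^2u^2/2}$,

$$\begin{aligned}\Lambda(s,t)&\triangleq\nu e^{-s}-\nu e^{-t}-\langle\Gamma(t),X(s)-X(t)\rangle\\&=e^{-t}\big[\nu e^{-u}+a-\nu-e^{au}(a-\sigma^2u)\rho\big].\end{aligned}$$

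The inequality $1-x\le e^{-x}$ and convexity of the exponential give
$$e^{au}(a-\sigma^2u)\le ae^{-\nu u/a}\le\nu e^{-u}+a-\nu.$$
Therefore

$$\Lambda(s,t)\ge(\nu e^{-s}+(a-\nu)e^{-t})(1-\rho)\ge K^{-1}e^{-\min(s,t)}\min(1,u^2).$$

Also $\|\Gamma(t)\|,\|\Gamma'(t)\|\le Ke^{-t}$. Hence there is $M\le K$ such that, for all $s,t\ge0$,

$$\Lambda(s,t)\ge\frac{\|\Gamma(s)-\Gamma(t)\|^2}{2M},\qquad \min(\nu,a-\nu)\,e^{-t}\ge\frac{\|\Gamma(t)\|^2}{M}.\tag{11}$$

Define
$$l_n(x)=\nu e^{-t_n}+\langle\Gamma(t_n),x-X(t_n)\rangle+\frac{\|\Gamma(t_n)\|^2}{2M},\qquad U_n=X(t_n)-\frac{\Gamma(t_n)}M.$$
By (11), $l_n(U_n)\ge l_k(U_n)$ for all $k$, $l_n(U_n)>0$, and $l_n(0)\le0$. For small $\iota>0$, the function $\max\{\iota\|x\|,\max_nl_n(x)\}$ thus vanishes at $0$ and agrees with $l_n$ at $U_n$. Its $M$-smooth Moreau envelope has proximal point $U_n$ at $X(t_n)$, and so it has the required properties. ∎

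We now sample the curve. Given $\varepsilon\in(0,1)$, define the concave function $t(s)$ by

$$e^{(1+2a)t(s)}=1+(1+2a)\varepsilon\alpha s,$$

and put $t_n=t(n)$. Then

$$\hat d_n\triangleq\frac{X(t_n)-X(t_{n+1})}{\alpha}=\varepsilon\int_0^1D(t(n+s))\,ds.$$

The bound $\|D'(t)\|\le Ke^{-(1+a)t}$ and concavity of $t(\cdot)$ give

$$\|\hat d_n-\varepsilon D(t_n)\|\le K\varepsilon^2e^{-(1+a)t_n},\qquad \|\hat d_j-\hat d_n\|\le K\varepsilon|t_j-t_n|.\tag{12}$$

Moreover,

$$\|X(t_k)-X(t_n)\|\ge|e^{at_k}-e^{at_n}|\ge a|t_k-t_n|.\tag{13}$$

### C. Proof of Theorem 2(1)

We may assume $p<1$. Choose $a$ with $1/(1+2a)=p$, and an acute angle $\theta$ with $\sqrt{1-s_-^2}<\cos\theta<p$. Then (10) determines $\nu\in(0,a)$.

Consider the open planar disc whose diameter is the segment $[1-\delta,1+\delta']$ of the horizontal axis. Its radius divided by the abscissa of its center is $s_->\sin\theta$. It therefore contains a point $c_0(\cos\theta,\sin\theta)$ with $c_0>0$. Write

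$$(1,0)-c_0(\cos\theta,\sin\theta)=\delta(u_1,u_2),\qquad S=u_1^2+u_2^2.$$

Membership in the disc is equivalent to $4\chi\alpha(S-u_1)<1-S$, and it implies $u_1<1$. Taking $\gamma^2$ slightly larger than $\max(S,u_1)$ gives

$$S<\gamma^2<1,\qquad 4\chi\alpha|u_1-\gamma^2|<1-\gamma^2.\tag{14}$$

Set $x_n=X(t_n)$ and $f^0=c_0\varepsilon F_0$. By (12), as $\varepsilon\to0$,
$$\frac{\|e_n\|^2}{\|d_n\|^2}\to\delta^2S,\qquad\frac{\langle e_n,d_n\rangle}{\|d_n\|^2}\to\delta u_1,$$
uniformly in $n$ and $N$. By (14), R1 and R2 hold for some $\omega>0$ and all small $\varepsilon$. By (12) and (13), so do R3 and the remaining hypotheses of Lemma 1. With $\varepsilon$ fixed independently of $N$, we obtain

$$\mathcal E_N\ge\tfrac14c_0\varepsilon\nu\,\big(1+(1+2a)\varepsilon\alpha N\big)^{-p}.\qquad∎$$

### D. Proof of the lower bound in Theorem 1

The prefactor just obtained degenerates as $\delta\to0$. To get a uniform one, we add a coordinate that stores the distance gained.

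Choose $\bar\alpha\le(1-\bar\lambda)^2/8$, so that $\chi\alpha\le1/8$. Set
$$\gamma=\omega=\tfrac12,\qquad a=(\delta/32)^2,\qquad\nu=a/2,\qquad\varepsilon=\varepsilon_0a^{C_1},$$
where $\varepsilon_0$ comes from Lemma 1 and $C_1$ is a large absolute constant. Define

$$r=e^{at_N},\qquad \beta=\frac{\varepsilon_0r}{4\alpha N},\qquad c_n=e^{at_n}-\alpha\beta n.$$

Since $\alpha N\ge1$, we have $r\le(1+2\alpha N)^{1/2}\le2\alpha N$, so $\beta\le\varepsilon_0/2$. The sequence $c_n$ is concave, with $c_0=1$ and $c_N\ge3r/4$. Thus $c_n\ge3/4$ for $n\le N$.

Let $\mathcal H(c)=c^2$ for $|c|\le1/2$ and $\mathcal H(c)=|c|-1/4$ otherwise. Take

$$x_n=(X(t_n),c_n),\qquad f^0(x,c)=\varepsilon F_0(x)+\beta\mathcal H(c).$$

The last coordinate of $e_n$ is $-\varepsilon a\int_0^1e^{-(1+a)t(n+s)}ds$, and $\|D(t)-\Gamma(t)\|=2ae^{-(1+a)t}$. For large $C_1$, (12) therefore gives

$$\|e_n\|\le4a\varepsilon e^{-(1+a)t_n},\qquad\|d_n\|\ge\tfrac12\sqrt a\,\varepsilon e^{-(1+a)t_n}.$$

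Hence $\|e_n\|\le\delta\|d_n\|/4$, which is R1. The left side of R2 is at most $\delta\|d_n\|^2/2\le\alpha\|d_n\|^2/16$, as required. In R3 the constant $\beta$ cancels, so R3 follows from (12) and (13). For large $C_1$, we also have $\|d_n\|\le\varepsilon_0$ and $f^0$ is $\varepsilon_0$-smooth. Lemma 1 now yields

$$\mathcal E_N\ge\frac{\beta\mathcal H(c_N)}4\ge\frac{\varepsilon_0r^2}{32\alpha N}\ge\frac{\varepsilon_0(\varepsilon\alpha)^a}{32}\cdot\frac{N^a}{\alpha N}.$$

Since $\alpha\ge a$, we have $(\varepsilon\alpha)^a\ge\varepsilon_0(a^a)^{C_1+1}$, which is bounded below uniformly in $a$. This proves the bound.

By concavity, the mean of $c_0,\dots,c_N$ is at least $1/2+3r/8$. This proves the claim on running averages in Remark 1. ∎

## IV. Proof of the Upper Bounds

The errors $e_n$ have memory, so a per-step relative bound, as assumed in [12], is not available. We use exponentially weighted norms, in the manner of [3], [16]. For $\varrho\in[3/4,1)$, let

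$$\|v\|_N^2=\sum_{n=0}^N\varrho^{-2n}\|v_n\|^2.$$

### A. Descent with errors that have memory

**Lemma 3.** *Let Assumption A and (4) hold, with $\alpha\le1$, and put $\tau=1-\alpha/2$. Suppose that, for some $\delta_1\in(0,\tau)$ and $Q_0\ge0$,*

$$\|e\|_N^2\le\delta_1^2\|d\|_N^2+Q_0\quad\text{for all }N.\tag{15}$$

*Let $p=\sqrt{1-\delta_1^2/\tau^2}$. Then, with $C$ depending only on $\varrho$,*
$$f(\bar z[N])-f^\star\le \frac{C(1+Q_0)}{p^2\alpha N^p}\qquad(N\ge1).$$

*Proof.* Write $\Delta_n=f(\bar z[n])-f^\star$, $r_n=\|\bar z[n]-x^\star\|$, and $\alpha'=\alpha/\tau\le2$. Put $v_n=\tau d_n$ and $u_n=v_n-e_n$. Define
$$q_n=\|e_n\|^2-\delta_1^2\|d_n\|^2,\qquad Q_{n+1}=\varrho^2(Q_n-q_n).$$
By (15), $Q_n\ge0$ for all $n$. Hence $q_n\le Q_n-Q_{n+1}$.

**Step 1: Descent.** Smoothness gives $\alpha'\langle u_n,v_n\rangle\le\Delta_n-\Delta_{n+1}$. Expanding $\|u_n-v_n\|^2=\|e_n\|^2$ gives
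$$\|u_n\|^2+p^2\|v_n\|^2=2\langle u_n,v_n\rangle+q_n.$$
These two facts, with $\Delta_0\le1/2$, imply

$$2\Delta_N+\alpha'p^2\sum_{n<N}\|v_n\|^2\le1+2Q_0,\tag{16}$$

$$\alpha'\|u_n-pv_n\|^2\le2(1-p)(\Delta_n-\Delta_{n+1})+\alpha'q_n.\tag{17}$$

By (16), it suffices to treat $N$ larger than a constant depending on $\varrho$. We may also assume $p\le1-1/N$. Otherwise we increase $\delta_1$ until equality holds, which changes the claimed bound by a bounded factor.

**Step 2: Distance.** Let $\tilde p=p+\alpha'/2\in[p,2]$. Then $\nabla f(\bar z[n])=(u_n-pv_n)+\tilde pv_n$. Convexity and (4) give

$$\tfrac{\tilde p}2(r_{n+1}^2-r_n^2)+\alpha'\Delta_n\le\alpha'r_n\|u_n-pv_n\|+\alpha'^2\|v_n\|^2.\tag{18}$$

**Step 3: A potential.** Set $T_0=(1-p)\alpha'$ and $T_{n+1}=\min\{T_n/\varrho^2,\ T_n+\alpha'\}$. Define

$$V_n=\tfrac{p\tilde p}2r_n^2+T_n\Delta_n+\frac{\alpha'T_{n+1}}{2(1-p)}Q_n.$$

The small starting value $T_0$ ensures that $V_0\le C(1+Q_0)$, however close $p$ is to one. Multiply (18) by $p$ and use

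$$p\,r_n\|u_n-pv_n\|\le\frac{(1-p)p^2r_n^2}{2T_{n+1}}+\frac{T_{n+1}}{2(1-p)}\|u_n-pv_n\|^2.$$

Then apply (17), together with
$$T_{n+1}q_n\le T_{n+1}Q_n-T_{n+2}Q_{n+1},\qquad T_{n+1}-T_n-p\alpha'\le(1-p)\alpha'.$$
The result is

$$V_{n+1}\le\Big(1+\frac{(1-p)\alpha'}{T_n}\Big)V_n+\alpha'^2\|v_n\|^2.\tag{19}$$

Let $n_1$ be the first index with $T_n/\varrho^2\ge T_n+\alpha'$. For $n<n_1$, the fraction in (19) equals $\varrho^{2n}$. For $n\ge n_1$, we have $T_n\ge\alpha'(n-n_1+1)$, because $\varrho^2\ge1/2$. The product of the first $N$ factors in (19) is therefore at most $CN^{1-p}$. With (16), this gives
$$V_N\le C(1+Q_0)N^{1-p}/p^2.$$

Finally, $1-p\ge1/N$ implies $n_1\le C\log N\le N/2$ for large $N$. Thus $T_N\ge\alpha N/2$, and $\Delta_N\le V_N/T_N$ completes the proof. ∎

### B. Doubly stochastic weights

Let $w_n$ and $\eta_n$ be the deviations of $x[n]$ and $y[n]$ from their averages, measured in the root-mean-square norm over agents. Then $\|e_n\|\le\|w_n\|$ and $\|w_0\|,\|\eta_0\|\le1$. From (3) and A1,

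$$\begin{aligned}\|w_{n+1}\|&\le\lambda\|w_n\|+\alpha\lambda^{\ell_1}\|\eta_n\|,\\ \|\eta_{n+1}\|&\le\lambda\|\eta_n\|+\lambda^{\ell_2}\big(\alpha\|d_n\|+\|w_n\|+\|w_{n+1}\|\big).\end{aligned}$$

Taking weighted norms with $\varrho>\lambda$ gives

$$(\varrho-\lambda)\|w\|_N\le1+\alpha\lambda^{\ell_1}\|\eta\|_N,\qquad(\varrho-\lambda)\|\eta\|_N\le1+\lambda^{\ell_2}\big(\alpha\|d\|_N+2\|w\|_N\big).$$

With $\chi_\varrho=\lambda^{\ell_1+\ell_2}/(\varrho-\lambda)^2$, it follows that

$$(1-2\alpha\chi_\varrho)\|w\|_N\le\alpha^2\chi_\varrho\|d\|_N+\frac2{(\varrho-\lambda)^2}.\tag{20}$$

**Proof of the upper bound in Theorem 1.** Take $\varrho=(3+\bar\lambda)/4$, so that $\chi_\varrho\le C\chi$. For small $\bar\alpha$, squaring (20) gives (15) with $\delta_1=C\delta\le1/4$ and $Q_0\le C$. Lemma 3 applies with $p\ge1-4\delta_1^2\ge3/4$. ∎

**Proof of Theorem 2(2).** Take $\varrho$ close to one, and square (20) using $(x+y)^2\le(1+\iota)x^2+(1+1/\iota)y^2$ with small $\iota>0$. This gives (15) for any $\delta_1>\delta/(1-2\chi\alpha)$. Apply Lemma 3. ∎

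**Proof of Theorem 2(3).** Diagonalize the weight matrix on $\mathbf 1^\perp$, and let $b_n=g[n+1]-g[n]$. For an eigenvalue $\mu\in[0,\lambda]$, the transfer function from $b$ to $w$ is $-\alpha\mu/(z-\mu)^2$.

On $|z|=1$ we have $|z-\mu|^2=(1-\mu)^2+\mu|z-1|^2$. Since $\mu\le\chi(1-\mu)^2$ and $\chi\alpha^2<1$,

$$\frac{\mu^2}{\chi^2}+2\alpha^2\mu^2|z-1|^2\le(1-\mu)^4+2\mu(1-\mu)^2|z-1|^2\le|z-\mu|^4.$$

Thus the causal filter $b\mapsto\big(w_n/(\chi\alpha),\ \sqrt2\,(w_{n+1}-w_n)\big)$ has gain at most one on the unit circle. Given a small $\iota>0$, its gain on $|z|=\varrho$ is at most $1+\iota$ for $\varrho$ close to one, uniformly in $\mu$. The response to the initial conditions has bounded weighted norm. Parseval's identity and causality then give

$$\frac{\|w\|_N^2}{\chi^2\alpha^2}+2\|w_{\cdot+1}-w\|_N^2\le(1+\iota)^3\|b\|_N^2+C.$$

By A1 and orthogonality, $\|b_n\|^2\le\alpha^2\|d_n\|^2+\|w_{n+1}-w_n\|^2$. If $(1+\iota)^3\le2$, the increment terms are absorbed by the left side. So (15) holds with $\delta_1^2=(1+\iota)^3\delta^2$. Apply Lemma 3 with $\iota$ small. ∎

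### C. Time-varying digraphs

**Proof of Theorem 3.** Write $\mathrm{osc}(v)=\max_{i,j}\|v_i-v_j\|$. By [6, Prop. 1], there are $C_0$, $\lambda_0<1$ and $\phi_{\min}>0$, depending only on $I,B,\kappa$, such that

$$\phi_i[n]\ge\phi_{\min},\qquad\mathrm{osc}(W[n-1]\cdots W[k]\,v)\le C_0\lambda_0^{n-k}\,\mathrm{osc}(v).$$

Now let $w_n=\mathrm{osc}(x[n])$ and $\eta_n=\mathrm{osc}(y[n])$. Then $\|e_n\|\le w_n$ and
$$\|g_i[n+1]-g_i[n]\|\le\alpha\|d_n\|+w_n+w_{n+1}.$$
Unrolling (2) and taking weighted norms with $\varrho>\lambda_0$ gives

$$\|w\|_N\le C(1+\alpha\|\eta\|_N),\qquad\|\eta\|_N\le C(1+\alpha\|d\|_N+\|w\|_N).$$

For small $\alpha$, these imply $\|e\|_N\le C(1+\alpha^2\|d\|_N)$. Lemma 3 applies with $\delta_1=C\alpha^2$. ∎

## V. Conclusion

When only the sum of the costs is convex, the convergence guarantee of linearized SONATA cannot be improved to a uniform $O(1/N)$ rate by any constant step-size. The exponent loses $\frac12\chi^2\alpha^4$ to leading order under doubly stochastic weights, and the best tuning leaves a factor $(\log N)^{1/4}$. The exact exponent away from the limit $\alpha\to0$ remains open, as does the best rate over step-sizes that vary with the iteration.
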